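# Finite Dimensional Matching Beyond Markov Processes: Strictly Proper Scoring Rules for Hidden Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite Dimensional Matching (FDM) trains a neural stochastic differential equation (Neural SDE) with a score that reads each path at two random times. Zhang et al. proved that this score is strictly proper for continuous Markov processes and left hidden Markov models open. However, the output of a Neural SDE is a projection of a latent diffusion and is usually not Markov. We prove that the same two-time score is strictly proper on a class containing all continuous Markov processes and all hidden diffusions whose drift is *exciting*. For every finite $r$, exciting drifts are both residual and prevalent among drifts that are $C^r$ in time and smooth in space. The latent dimension is unrestricted, and the noise may be degenerate. For diffusion coefficients given by a wide shallow analytic network on $n$ latent coordinates, we also show that $O(n\log n)$ times suffice for almost every weight and every Lipschitz drift, provided the latent state has a density. Some exceptional set is unavoidable: no fixed number of times works for all smooth hidden diffusions, even with one hidden coordinate.

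## 1 Introduction

Stochastic differential equations are a standard model for time series driven by noise. In a *Neural SDE* (Kidger et al., 2021; Issa et al., 2023), networks supply the drift and diffusion of a latent process $Z$, and the generated path $X$ is an affine image of $Z$.

Such a model can be trained by maximizing a scoring rule. The basic requirement is strict propriety: only the law of the data should attain the best expected score. Zhang et al. (2025) introduced FDM, which scores the joint law of $X$ at two random times. Their main theorem states that this rule is strictly proper for continuous Markov processes. But it is $Z$ that is Markov. Once $Z$ has more coordinates than $X$, the output usually has memory and the theorem does not apply. Zhang et al. propose hidden Markov models as future work.

Two times may seem too few to detect memory. In this paper, we show that they are typically enough. The small, rapid variations in time of a typical drift make the hidden coordinates visible in the two-time marginals of the output.

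Our contributions are the following:

- We extend the theorem of Zhang et al., with the score unchanged, to hidden diffusions with typical drift in any latent dimension (Theorems 3 and 4).
- We give an explicit, arbitrarily small drift term whose addition makes the two-time score strictly proper for all weights of a smooth Neural SDE (Corollary 5).
- Without that term, we show that $O(n\log n)$ times suffice for almost every wide shallow diffusion network (Theorem 6). No fixed number of times covers all hidden diffusions (Proposition 7).

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 states the main theorem. Section 5 treats unmodified networks and the impossibility result. Section 6 discusses limitations. The proofs are in the appendix.

## 2 Related Work

We first discuss scoring rules on path space, and then the identification of hidden dynamics.

### 2.1 Scoring Rules

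Gneiting & Raftery (2007) develop the general theory of proper scoring rules. The signature kernel score of Issa et al. (2023) needs no Markov assumption, but it reads the whole path and its cost is quadratic in the number of time steps. FDM has linear cost. For the FDM score, we know of no guarantee beyond the Markov results of Zhang et al. (2025). Table 1 compares the results.

*Table 1: Guarantees of strict propriety.*

| Result | Class of processes | Times read per path |
|---|---|---|
| Issa et al. (2023) | Laws on a compact set of paths | Whole path |
| Zhang et al. (2025) | Continuous or càdlàg Markov processes | 2 |
| **Theorems 3 and 4** | Continuous Markov processes, and hidden diffusions with typical drift | **2** |
| **Theorem 6** | Neural SDEs with latent densities, for almost every diffusion weight | $O(n\log n)$ |
| **Proposition 7** | All smooth hidden diffusions | No fixed number suffices |

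### 2.2 Hidden Markov Models and Neural SDEs

Marginals of bounded order do not determine a general process. For every $k$, Föllmer et al. (2000) construct processes other than Brownian motion that have Brownian $k$-time marginals. Proposition 7 is an elementary example in this spirit. It uses the parity obstruction familiar from hidden Markov models (Mossel & Roch, 2006).

With finitely many hidden states, a few consecutive observations often identify the model. Allman et al. (2009) give generic results. Three observations suffice under linear independence conditions (Hsu et al., 2012; Gassiat et al., 2013), and two suffice under further conditions on the emissions (Huang et al., 2018). These conditions fail for a coordinate projection, where a continuum of latent states gives the same output. Yu & Li (2026) prove Baire-generic identifiability from one-time marginals for autonomous SDEs that are fully observed.

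We borrow several ideas. The induction in Lemma 9 is modeled on observable operator representations (Jaeger, 2000; Hsu et al., 2012). Definition 1 is a version of ensemble observability (Zeng et al., 2016; see also van Handel, 2009). The word "exciting" comes from system identification (Ljung, 1999). Theorem 6 follows the strategy of Takens (1981), in the almost-everywhere form of Barański et al. (2020), with iterated covariations in place of delays. Lemma 14 uses the dimension count of Sontag (2002) and Amir et al. (2023). The main new step is Lemma 12, which matches functions of two different latent states using only two-time marginals.

## 3 Preliminaries

**Background and Notations** Fix $T>0$ and put $\mathcal T=\mathbb Q\cap(0,T)$. We write $\mathbb P_\xi$ for the law of $\xi$. The *$k$-time marginals* of $X$ are the laws of $X_{\mathbf t}=(X_{t_1},\dots,X_{t_k})$ for $\mathbf t\in[0,T]^k$. The letter $C$ denotes constants that may change from line to line.

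For an integer $r\ge0$, let $\mathcal C^r$ consist of the scalar, vector or matrix valued functions $\psi$ on $[0,T]\times\mathbb R^n$ with the following property. For all $i\le r$ and all multi-indices $\alpha$, the derivative $\partial_t^i\partial_z^\alpha\psi$ is continuous, and it is bounded if $|\alpha|\ge1$. These suprema, together with $\sup_t|\partial_t^i\psi(t,0)|$, make $\mathcal C^r$ a Fréchet space. Linear growth in $z$ is allowed.

**Neural SDE** We consider
$$
dZ_t=\mu(t,Z_t)\,dt+\sigma(t,Z_t)\,dB_t,\qquad X_t=(Z_t^1,\dots,Z_t^d).\tag{1}
$$
Here $Z_t\in\mathbb R^n$ with $n\ge d$, and $B$ is a $d_{noise}$-dimensional Brownian motion independent of $Z_0$. Any affine readout of rank $d$ takes this form after an affine change of latent coordinates. We call $X$ a *hidden diffusion of order $r$* if $\mu\in\mathcal C^r$, $\sigma\in\mathcal C^{r+1}$, and all moments of $Z_0$ are finite. Ellipticity is not assumed.

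**Hidden Markov Process** More generally, a continuous process $X$ in a Polish space $\mathcal E$ is *hidden Markov* if $X_t=h(Z_t)$ for a Markov process $Z$ and a measurable map $h$. The pair $(Z,h)$ is part of the specification. For a Markov process we take $Z=X$.

**Scoring Rules** A scoring rule $s$ has expected score $S(P,Q)=\int s(P,y)\,Q(dy)$. It is *strictly proper* on a class of laws if $S(P,Q)<S(Q,Q)$ for all distinct $P,Q$ in the class. An example is $s(P,y)=\mathbb E\,\kappa(\xi,y)-\frac12\mathbb E\,\kappa(\xi,\xi')$, where $\kappa$ is a Gaussian kernel and $\xi,\xi'\sim P$ are independent.

Throughout, $s$ is strictly proper for laws on $\mathcal E^k$, and $\nu$ is a probability measure on $[0,T]^k$ equivalent to Lebesgue measure. Define
$$
\bar s_k(\mathbb P_X,y)=\int s(\mathbb P_{X_{\mathbf t}},y_{\mathbf t})\,\nu(d\mathbf t),\qquad
\bar S_k(\mathbb P_X,\mathbb P_Y)=\mathbb E\,\bar s_k(\mathbb P_X,Y).
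$$
We assume that the integrand is jointly measurable and $\nu\otimes\mathbb P_Y$-integrable, as it is for the Gaussian kernel score. The FDM score is $\bar s_2$.

## 4 Finite Dimensional Matching with Hidden States

### 4.1 Scoring Rule for Hidden Markov Processes

The main theorem uses two definitions. The first asks that later one-time marginals detect any reweighting of the present latent state.

**Definition 1.** A hidden Markov process $X=h(Z)$ is *observable* if, for every $t\in\mathcal T$, the only $\eta\in L^2(\mathbb P_{Z_t})$ satisfying
$$
\mathbb E[\eta(Z_t)g(X_v)]=0\quad\text{for all }v\in(t,T]\text{ and all bounded Borel }g
$$
is $\eta=0$.

The second concerns the drift alone. Let $w$ be a bounded Borel function that vanishes outside $[t,t+\epsilon]\subset[0,T]$, and set
$$
\|w\|_*=\sup_u\Big|\int_0^uw\Big|,\qquad \delta(w,\epsilon)=(1+\|w\|_{L^1})(\sqrt\epsilon+\|w\|_*).
$$
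A *probe at $t$* is a sequence of such pairs with $\delta(w_j,\epsilon_j)\to0$. Short bursts of a fast cosine are the basic example. The *response* of $\mu\in\mathcal C^r$ to $w$ is
$$
R_w\mu(z)=\int w(u)\beta(u,z)\,du,\qquad\text{where }\beta=\partial_t^r(\mu_1,\dots,\mu_d).
$$
Write $\|F\|_\circ=\sup_z|F(z)|/(1+|z|^2)$, and let $e_1$ be the first coordinate vector. Let $\Phi$ be the countable set of real trigonometric polynomials on $\mathbb R^n$ with rational frequencies and coefficients.

**Definition 2.** A drift $\mu\in\mathcal C^r$ is *$r$-exciting* if for every $t\in\mathcal T$ and $\phi\in\Phi$ there is a probe at $t$ with $\|R_{w_j}\mu-\phi e_1\|_\circ\to0$. A hidden diffusion is *exciting* if, for some $r$, it has order $r$ and an $r$-exciting drift.

**Theorem 3.** *The two-time rule $\bar s_2$ is strictly proper on the class consisting of all continuous Markov processes in $\mathbb R^d$ and all exciting hidden diffusions with output in $\mathbb R^d$. Members of this class may differ in order, latent dimension, noise dimension, diffusion coefficient and initial law.*

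*More generally, let $X,Y$ be continuous hidden Markov processes in a Polish space. Then $\bar S_2(\mathbb P_X,\mathbb P_Y)\le\bar S_2(\mathbb P_Y,\mathbb P_Y)$. Equality implies $\mathbb P_X=\mathbb P_Y$ if, possibly after exchanging $X$ and $Y$, one of the following holds:*

*(a) $X$ is Markov and $Y$ is observable;*

*(b) $X$ and $Y$ are hidden diffusions of order $r$, the drift of $X$ is $r$-exciting, and $Y$ is observable.*

Continuous Markov processes are observable (Lemma 11), so (a) contains the main theorem of Zhang et al. The number two cannot be lowered, since one-time marginals do not determine even a Markov law.

We next show that typical drifts are exciting. Fix a sequence $(\phi_j)_{j\ge1}$ in $\Phi$ that takes every value infinitely often and satisfies $\sup|\partial^\alpha\phi_j|\le j^{1+|\alpha|}$ for all $\alpha$. The bounds can be arranged by inserting zeros into the sequence. Let $\Omega_j=64^{j^2}$, choose $\omega_j\in[\Omega_j,2\Omega_j]$, and define
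$$
\zeta(u,z)=e_1\sum_{j\ge1}2^{-j}\omega_j^{-r}\cos(\omega_ju-r\pi/2)\,\phi_j(z).\tag{2}
$$
The series converges in $\mathcal C^r$, uniformly over the choices of $(\omega_j)$.

**Theorem 4.** *Let $r\ge0$ and $n\ge d$.*

*(a) The $r$-exciting drifts form a dense $G_\delta$ subset of $\mathcal C^r$.*

*(b) Choose the $\omega_j$ independently and uniformly. For every $\mu\in\mathcal C^r$, almost surely $\mu+\lambda\zeta$ is $r$-exciting for all $\lambda\ne0$.*

*(c) If $\mu\in\mathcal C^{r+1}$, then $\mu+\lambda\zeta$ is $r$-exciting for all $\lambda\ne0$ and every choice of $(\omega_j)$.*

Part (b) gives prevalence in the sense of Hunt et al. (1992). The set of exciting drifts does not depend on $\sigma$ or on the initial law. Theorem 3 separates *every* pair of distinct laws generated from this set, which is stronger than separating a generic pair.

As a concrete example, take $d=1$, $n=2$ and the stochastic volatility coefficient $\sigma=\operatorname{diag}(2+\tanh z_2,\,1)$. For $0<t<T$, the variable $(2+\tanh Z_t^2)^2$ is both the left and the right derivative of the quadratic variation of $X$. It is therefore determined by the past of $X$ and also by its future. If $X$ were Markov, it would be a function of $X_t$, which is impossible because $Z_t$ has a density. Thus the Markov theorem covers this model for no drift in $\mathcal C^r$, while Theorem 3 covers it for a residual and prevalent set of drifts.

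### 4.2 FDM Algorithm

The score is unchanged, so the FDM estimator and its cost are unchanged as well. Theorem 4(c) gives a way to keep an entire model family inside the class of Theorem 3.

**Corollary 5.** *Let $\mu^\theta,\sigma^\theta$ be feedforward networks of any size. Suppose that their activations are smooth, with bounded derivatives of every positive order. Let $Z_0$ be a Lipschitz image of a Gaussian vector. Fix $\lambda\neq0$ and $\zeta$ as in (2), and let $X^\theta$ be the output of (1) with drift $\mu^\theta+\lambda\zeta$ and diffusion $\sigma^\theta$. Then $\bar s_2$ is strictly proper on the family of all laws $\mathbb P_{X^\theta}$.*

Indeed, such networks lie in every $\mathcal C^r$ by the chain rule, so each $X^\theta$ is exciting. Admissible activations include tanh, softplus and SiLU. The added term has no trainable parameters.

## 5 Theoretical Properties

We now ask how many times are needed when the drift is not assumed to be exciting.

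### 5.1 Almost Every Network

Let $\varrho$ be a Lipschitz, real-analytic, non-polynomial activation. Consider diffusion networks
$$
\sigma^\theta(t,z)=A_0+\sum_{l=1}^WA_l\,\varrho(\xi_l\cdot z+\tau_lt+c_l),\qquad A_l\in\mathbb R^{n\times d_{noise}},
$$
where $\theta$ collects all weights. For $N>d$, let $p(N)$ be the least $p$ with $d+p(p+1)/2\ge N$. Then $p(N)<N$, so we may define
$$
m(N)=1\quad(N\le d),\qquad m(N)=(p(N)+1)\,m(p(N))\quad(N>d).
$$

**Theorem 6.** *Let $n>d$, $d_{noise}\ge p(n+1)$ and $k=2m(n+1)$. For every sufficiently large width $W$, there is a set $\Theta$ of weights with Lebesgue-null complement such that the following holds. The rule $\bar s_k$ is strictly proper on the class of outputs of (1) for which $\sigma=\sigma^\theta$ with $\theta\in\Theta$, the drift is Lipschitz, and $Z_t$ has a density for each $t\in\mathcal T$.*

*Moreover, $k=O(n\log n)$ with an absolute constant, and $k\le2d+2$ if $n<d(d+3)/2$.*

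The density assumption holds, for example, if $\sigma\sigma^\top(0,Z_0)$ is almost surely invertible (Nualart, 2006, Theorem 2.3.1).

### 5.2 Necessity of an Exceptional Set

**Proposition 7.** *For every $k\ge1$, there are two hidden diffusions with $d=1$, $n=2$ and bounded coefficients lying in every $\mathcal C^r$ that have the same $k$-time marginals and different laws.*

Hence no choice of $k$, $s$ and $\nu$ makes $\bar s_k$ strictly proper on all hidden diffusions.

## 6 Conclusion, Limitations, and Future Work

The two-time FDM score identifies the law of a hidden diffusion with typical drift, whatever its latent dimension. By Proposition 7, "typical" cannot be replaced by "arbitrary", even if more times are used.

These results concern exact expected scores. We give no rates and report no experiments. In particular, a solver with a fixed step cannot resolve all the frequencies in (2). Both laws being compared must satisfy the stated hypotheses. A drift in $\mathcal C^{r+1}$ is never $r$-exciting, which is why unmodified smooth networks are treated separately in Theorem 6. We do not know whether the number of times in that theorem can be made independent of $n$.

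## A Proof of Theorem 3

### A.1 From scores to path laws

The first lemma is the argument of Zhang et al. (2025), written for $k$ times.

**Lemma 8.** *For continuous processes, $\bar S_k(\mathbb P_X,\mathbb P_Y)\le\bar S_k(\mathbb P_Y,\mathbb P_Y)$, with equality if and only if all $k$-time marginals agree.*

*Proof.* By Fubini's theorem, the gap equals
$$
\int\big[S(\mathbb P_{Y_{\mathbf t}},\mathbb P_{Y_{\mathbf t}})-S(\mathbb P_{X_{\mathbf t}},\mathbb P_{Y_{\mathbf t}})\big]\,\nu(d\mathbf t).
$$
This is nonnegative, and it vanishes exactly when the marginals agree for almost every $\mathbf t$. Such $\mathbf t$ are dense, and both marginals are weakly continuous in $\mathbf t$. ∎

Let $X=h(Z)$ and $Y=h'(Z')$ be hidden Markov processes, and let $t\in\mathcal T$. We call $\eta'\in L^2(\mathbb P_{Z'_t})$ a *partner* of $\eta\in L^2(\mathbb P_{Z_t})$ if
$$
\mathbb E[\eta(Z_t)f(X_t)g(X_v)]=\mathbb E[\eta'(Z'_t)f(Y_t)g(Y_v)]\tag{3}
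$$
for all $v\in(t,T]$ and all bounded Borel $f,g$.

**Lemma 9.** *Suppose that $X$ and $Y$ have the same one-time marginals and that $Y$ is observable. If every $\eta\in L^2(\mathbb P_{Z_t})$ has a partner, for every $t\in\mathcal T$, then $\mathbb P_X=\mathbb P_Y$.*

*Proof.* We show by induction on $j\ge0$ that
$$
(X_{t_1},\dots,X_{t_j},X_v)\overset d=(Y_{t_1},\dots,Y_{t_j},Y_v)
$$
whenever $t_1<\dots<t_j<v\le T$ and all $t_i\in\mathcal T$. The case $j=0$ is assumed.

Suppose the claim holds for $j$. Take $t_1<\dots<t_j<t$ in $\mathcal T$ and a bounded Borel function $\Psi$. Define
$$
\eta(Z_t)=\mathbb E[\Psi(X_{t_1},\dots,X_{t_j})\mid Z_t],\qquad
\tilde\eta(Z'_t)=\mathbb E[\Psi(Y_{t_1},\dots,Y_{t_j})\mid Z'_t].
$$
For $v>t$, the Markov property of $Z$ gives
$$
\mathbb E[\Psi(X_{t_1},\dots,X_{t_j})f(X_t)g(X_v)]=\mathbb E[\eta(Z_t)f(X_t)g(X_v)],\tag{4}
$$
and likewise for $Y$ and $\tilde\eta$. Let $\eta'$ be a partner of $\eta$. With $f=1$, the induction hypothesis and (3) give
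$$
\mathbb E[\tilde\eta(Z'_t)g(Y_v)]=\mathbb E[\eta(Z_t)g(X_v)]=\mathbb E[\eta'(Z'_t)g(Y_v)]
$$
for all $v>t$ and all $g$. Observability yields $\tilde\eta=\eta'$. Now (3) and (4), with general $f$, prove the claim for $j+1$. Continuity of the paths completes the proof. ∎

### A.2 Time derivatives of the marginals

Let $X$ be a hidden diffusion of order $r$, with filtration $(\mathcal F_t)$ generated by $Z_0$ and $B$. Put
$$
L=\mu\cdot\nabla+\tfrac12\sigma\sigma^\top:\nabla^2,\qquad \mathcal L=\partial_t+L.
$$
Let $\mathcal P^j$ be the class of functions whose derivatives $\partial_t^i\partial_z^\alpha$, for $i\le j$ and all $\alpha$, are continuous and grow at most polynomially in $z$, uniformly in time. Let $\mathcal D^j$ be the class of differential operators in $z$ with coefficients in $\mathcal P^j$. Thus $L\in\mathcal D^r$.

We use the following standard facts (Krylov, 1980, Sections 2.5, 2.8 and 2.9).

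- All moments of $\sup_t|Z_t|$ are finite, and $\|Z_u-Z_t\|_{L^4}\le C|u-t|^{1/2}$.
- Let $\psi\in\mathcal P^0$, and let $Z^{u,z}$ be the solution started from $z$ at time $u$. Then $U(u,z)=\mathbb E\,\psi(v,Z_v^{u,z})$ belongs to $\mathcal P^1$ on $[0,v]$, with bounds uniform in $v$, and $\mathcal LU=0$.

For $\psi\in\mathcal P^1$, $\xi\in L^2(\mathcal F_t)$ and $u\ge t$, Itô's formula gives
$$
\partial_u\mathbb E[\xi\,\psi(u,Z_u)]=\mathbb E[\xi\,\mathcal L\psi(u,Z_u)].\tag{5}
$$

Let $f$ be smooth on $\mathbb R^d$, with all derivatives of polynomial growth. We regard $f$ as a function of $z$ through the first $d$ coordinates, and write $\beta_f=\sum_{i\le d}\beta_i\,\partial_if$. A function of one or two time variables is *tame in $u$* if it is bounded, and Lipschitz in $u$ uniformly in the other variable.

**Lemma 10.** *Let $\xi\in L^2(\mathcal F_t)$ and $\psi\in\mathcal P^0$. For $v>t$ in (6), and for $u<v$ in (7) and (8),*
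$$
\partial_v^{r+1}\mathbb E[\xi f(X_v)]=\mathbb E[\xi\,\beta_f(v,Z_v)]+\ell_0(v),\tag{6}
$$
$$
\partial_u^{r+1}\mathbb E[f(X_u)\psi(v,Z_v)]=\mathbb E[\beta_f(u,Z_u)\psi(v,Z_v)]+\ell_1(u,v),\tag{7}
$$
$$
\partial_u^{r+1}\partial_v^{r+1}\mathbb E[f(X_u)f(X_v)]=\mathbb E[\beta_f(u,Z_u)\beta_f(v,Z_v)]+\ell_2(u,v)+\ell_3(u,v).\tag{8}
$$
*Here $\ell_1,\ell_2$ are tame in $u$, and $\ell_0,\ell_3$ are tame in $v$.*

*Proof.* For $K\in\mathcal D^1$, put $\dot K=\partial_tK+[L,K]$, where $\partial_t$ acts on the coefficients. If $U\in\mathcal P^1$ and $\mathcal LU=0$, then $KU\in\mathcal P^1$ and $\mathcal L(KU)=\dot KU$.

Let $K_0$ be multiplication by $f$, and set $K_{j+1}=\dot K_j$. We claim that, for $0\le j\le r$,
$$
K_{j+1}=\partial_t^j\mu\cdot\nabla f+Q_j,\qquad Q_j\in\mathcal D^{r+1-j},
$$
where the first term acts by multiplication. For $j=0$,
$$
Q_0=\tfrac12\sigma\sigma^\top:\nabla^2f+(\sigma\sigma^\top\nabla f)\cdot\nabla,
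$$
which lies in $\mathcal D^{r+1}$ because $\sigma\in\mathcal C^{r+1}$. If the claim holds for some $j<r$, then $K_{j+1}\in\mathcal D^{r-j}$. Hence $Q_{j+1}=\partial_tQ_j+[L,K_{j+1}]$ lies in $\mathcal D^{r-j}$, proving the claim.

It follows that $\mathcal L^j(fU)\in\mathcal P^1$ for $j\le r$, and
$$
\mathcal L^{r+1}(fU)=\beta_fU+QU,\qquad Q=Q_r\in\mathcal D^1.
$$

Take $U=1$ and put $q=Q1\in\mathcal P^1$. Repeated use of (5) gives (6) with $\ell_0(v)=\mathbb E[\xi\,q(v,Z_v)]$. This is tame by one more application of (5).

Next take $U(u,z)=\mathbb E\,\psi(v,Z^{u,z}_v)$. The Markov property and (5) give (7) with $\ell_1=\mathbb E[(QU)(u,Z_u)]$. Both $\ell_1$ and $\partial_u\ell_1=\mathbb E[(\dot QU)(u,Z_u)]$ are bounded uniformly in $u\le v$.

Finally, $\partial_v^{r+1}\mathbb E[f(X_u)f(X_v)]=\mathbb E[f(X_u)(\beta_f+q)(v,Z_v)]$. Applying (7) with $\psi=\beta_f+q$ gives (8), where $\ell_2$ is the corresponding $\ell_1$ and $\ell_3=\mathbb E[\beta_f(u,Z_u)q(v,Z_v)]$. The latter is tame in $v$ by (5). ∎

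### A.3 Probing the latent state

Let $w$ vanish outside $[t,t+\epsilon]$. For a Lipschitz function $\ell$ on an interval $I\subset[0,T]$, integration by parts gives
$$
\Big|\int_Iw\ell\Big|\le\|w\|_*\big(2\sup|\ell|+T\operatorname{Lip}\ell\big).\tag{9}
$$
The spatial gradient of $\beta_f$ grows polynomially, so $\|\beta_f(u,Z_u)-\beta_f(u,Z_t)\|_{L^2}\le C\sqrt\epsilon$ for $u\in[t,t+\epsilon]$. Hence
$$
\Big\|\int w(u)\beta_f(u,Z_u)\,du-R_w\mu(Z_t)\cdot\nabla f(X_t)\Big\|_{L^2}\le C\|w\|_{L^1}\sqrt\epsilon.\tag{10}
$$
Convergence in $\|\cdot\|_\circ$ implies convergence in $L^2(\mathbb P_{Z_t})$. Also, $\Phi$ is dense in $L^2(\mathbb P_{Z_t})$, since a finite signed measure whose Fourier transform vanishes on $\mathbb Q^n$ is zero.

**Lemma 11.** *Continuous Markov processes and exciting hidden diffusions are observable.*

*Proof.* Let $\eta$ satisfy the condition in Definition 1.

If $Z=X$, take $g$ bounded and continuous and let $v\downarrow t$. Then $\mathbb E[\eta(X_t)g(X_t)]=0$ for all such $g$, so $\eta=0$.

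For an exciting hidden diffusion, truncation gives $\mathbb E[\eta(Z_t)X_v^1]=0$ for $v>t$. Apply (6) with $\xi=\eta(Z_t)$ and $f(x)=x_1$. Given $\phi\in\Phi$, integrate this identity against a probe whose response tends to $\phi e_1$. By (9) and (10), the limit is $\mathbb E[\eta(Z_t)\phi(Z_t)]=0$. Density of $\Phi$ gives $\eta=0$. ∎

A probe chosen for $X$ can also be applied to another hidden diffusion $Y$. Its response there could in principle be unbounded. The next proof shows that the two-time marginals rule this out.

**Lemma 12.** *Let $X,Y$ be hidden diffusions of order $r$ with the same two-time marginals. Suppose that the drift of $X$ is $r$-exciting. Then, for each $t\in\mathcal T$, every $\eta\in L^2(\mathbb P_{Z_t})$ has a partner $\eta'$ with $\|\eta'(Z'_t)\|_{L^2}\le\|\eta(Z_t)\|_{L^2}$.*

*Proof.* Primes refer to $Y$. First let $\eta=\phi\in\Phi$. Choose a probe at $t$ for which $F_j=R_{w_j}\mu$ tends to $\phi e_1$, and put $F'_j=R_{w_j}\mu'$.

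*Step 1: the norm of the response.* Take $f(x)=x_i$ in (8), multiply by $2w_j(u)w_j(v)$, and integrate over $u<v$. Apply (9) in $u$ to $\ell_2$ and in $v$ to $\ell_3$. The right side becomes
$$
\Big\|\int w_j(u)\beta_i(u,Z_u)\,du\Big\|_{L^2}^2+O\big(\|w_j\|_{L^1}\|w_j\|_*\big),
$$
and the error tends to zero. The same calculation applies to $Y$. The left sides agree, since they depend only on two-time marginals. Using (10) for both processes, we obtain
$$
\|F'_{j,1}(Z'_t)\|_{L^2}\to\|\phi(Z_t)\|_{L^2},\qquad \|F'_{j,i}(Z'_t)\|_{L^2}\to0\quad(2\le i\le d).
$$
Pass to a subsequence along which $F'_j$ converges weakly in $L^2(\mathbb P_{Z'_t})$. Its limit has the form $\phi'e_1$, with $\|\phi'(Z'_t)\|_{L^2}\le\|\phi(Z_t)\|_{L^2}$.

*Step 2: the limit is a partner.* Fix $f,g\in C_c^\infty(\mathbb R^d)$ and $v>t$. Define
$$
\hat f(x)=\int_0^{x_1}f(y,x_2,\dots,x_d)\,dy.
$$
All derivatives of $\hat f$ are bounded, and $\partial_1\hat f=f$. Apply (7) to $\hat f$ and $\psi=g$, for both processes. Again the left sides agree. For large $j$ we have $t+\epsilon_j<v$, and we may integrate against $w_j(u)$. By (9) and (10),
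$$
\mathbb E\big[F_j(Z_t)\cdot\nabla\hat f(X_t)\,g(X_v)\big]-\mathbb E\big[F'_j(Z'_t)\cdot\nabla\hat f(Y_t)\,g(Y_v)\big]\to0.
$$
The limit is (3) for $(\phi,\phi')$. Each side of (3) integrates $f\otimes g$ against a finite signed measure on $\mathbb R^{2d}$. These measures therefore agree, so (3) holds for all bounded Borel $f,g$.

*Step 3: general $\eta$.* Approximate $\eta$ in $L^2(\mathbb P_{Z_t})$ by elements of $\Phi$. Their partners are bounded in $L^2(\mathbb P_{Z'_t})$. Any weak subsequential limit satisfies (3) and the norm bound. ∎

*Proof of Theorem 3.* Lemma 8 gives the inequality. In the case of equality, it also shows that the two-time marginals agree, a condition symmetric in $X$ and $Y$.

In case (a), $\eta\circ h'$ is a partner of $\eta\in L^2(\mathbb P_{X_t})$. In case (b), Lemma 12 supplies partners. In either case, Lemma 9 gives $\mathbb P_X=\mathbb P_Y$.

Now take two members of the class in the first assertion. Both are observable by Lemma 11. If one is Markov, apply (a). Otherwise they are exciting, of orders $r\le r'$, say. Both then have order $r$, and (b) applies. ∎

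## B Proof of Theorem 4

Fix $t\in\mathcal T$. For large $j$, set
$$
\epsilon_j=8^{-j},\qquad w_j(u)=2\cdot16^j\cos(\omega_ju)\,\mathbf 1_{[t,t+\epsilon_j]}(u).
$$
Then $\|w_j\|_{L^1}\le2^{j+1}$ and $\|w_j\|_*\le4\cdot16^j/\Omega_j$, so this is a probe.

For $i\ne j$ we have $|\omega_i\pm\omega_j|\ge\Omega_j/2$. The product formula for cosines therefore gives, for all $i$,
$$
\Big|\int w_j(u)\cos(\omega_iu)\,du-2^j\mathbf 1_{i=j}\Big|\le8\cdot16^j/\Omega_j.
$$
Since $\partial_u^r\zeta=e_1\sum_i2^{-i}\cos(\omega_iu)\phi_i$ and $|\phi_i|\le i$, it follows that
$$
\sup_z|R_{w_j}\zeta(z)-\phi_j(z)e_1|\to0.
$$
Suppose that
$$
\|R_{w_j}\mu\|_\circ\to0.\tag{11}
$$
For $\lambda\ne0$, the response of $\mu+\lambda\zeta$ to $w_j/\lambda$ then tends to $\phi e_1$ along the indices with $\phi_j=\phi$. As $\mathcal T$ is countable, it suffices to prove (11) for (c), and to prove it almost surely for (b).

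*Part (c).* If $\mu\in\mathcal C^{r+1}$, then (9) gives $|R_{w_j}\mu(z)|\le C\|w_j\|_*(1+|z|)$. This proves (11). The same bound, for arbitrary probes, shows that $\mu$ itself is not $r$-exciting.

*Part (b).* Write $F_j=R_{w_j}\mu$. Plancherel's theorem in the frequency variable gives
$$
\mathbb E|F_j(z)|^2\le\frac{C\,256^j}{\Omega_j}\int_t^{t+\epsilon_j}|\beta(u,z)|^2\,du\le\frac{C\,32^j(1+|z|)^2}{\Omega_j}.
$$
Let $\mathcal N_j$ be a $4^{-j}$-net in the ball $\{|z|\le4^j\}$ with at most $C16^{nj}$ points. Since $\Omega_j=64^{j^2}$,
$$
\sum_j\sum_{z\in\mathcal N_j}\mathbb E|F_j(z)|^2<\infty.
$$
Thus $\max_{\mathcal N_j}|F_j|\to0$ almost surely.

The function $F_j$ is $C2^j$-Lipschitz and satisfies $|F_j(z)|\le C2^j(1+|z|)$. Using the first bound inside the ball and the second outside it, we get
$$
\|F_j\|_\circ\le\max_{\mathcal N_j}|F_j|+C2^{-j}.
$$
This proves (11) almost surely.

*Part (a).* For $t\in\mathcal T$, $\phi\in\Phi$ and $j\ge1$, let $O_{t,\phi,j}$ be the set of $\mu$ for which some pair $(w,\epsilon)$ at $t$ satisfies
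$$
\delta(w,\epsilon)<1/j,\qquad\|R_w\mu-\phi e_1\|_\circ<1/j.
$$
Each $R_w$ is continuous from $\mathcal C^r$ to the norm $\|\cdot\|_\circ$, so these sets are open. Their intersection is the set of $r$-exciting drifts. Density follows from (b) by letting $\lambda\to0$. ∎

## C Proof of Theorem 6

We append iterated spot covariances to $X$ until the resulting process is Markov. Enumerate the pairs $1\le a\le b$ by
$$
\iota(a,b)=d+b(b-1)/2+a.
$$
This is a bijection onto the integers larger than $d$, and $p(\iota(a,b))=b<\iota(a,b)$. Define smooth functions recursively by
$$
G_i(t,z)=z_i\quad(i\le d),\qquad G_{\iota(a,b)}=(\nabla G_a)^\top\sigma\sigma^\top\nabla G_b.
$$
Put $V_t^N=(G_1,\dots,G_N)(t,Z_t)$. When two models are compared, each uses its own $\sigma$ in this definition. All times in this section lie in $(0,T)$.

**Lemma 13.** *If the outputs of two models have the same $m(N)\ell$-time marginals, then their processes $(X,V^N)$ have the same $\ell$-time marginals.*

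*Proof.* We induct on $N$, for all $\ell$ at once. The case $N\le d$ is immediate. Let $N>d$ and $p=p(N)$. By induction, the $(p+1)\ell$-time marginals of $(X,V^p)$ agree.

Itô's formula gives $dV^p_t=\alpha_t\,dt+\gamma_t\,dB_t$ with continuous adapted coefficients. The matrix $\Gamma_t=\gamma_t\gamma_t^\top$ has entries $G_{\iota(a,b)}(t,Z_t)$ for $a\le b\le p$. Thus $(X,\Gamma)$ contains every coordinate of $V^N$.

Fix $t_1<\dots<t_\ell$. For small $\epsilon$, $i\le\ell$ and $j\le p$, set
$$
\Delta_{ij}^\epsilon=\epsilon^{-1/2}\big(V^p_{t_i+j\epsilon}-V^p_{t_i+(j-1)\epsilon}\big),
$$
and define $\chi^\epsilon_{ij}$ in the same way from $B$. Localization, continuity and Itô's isometry give $\Delta^\epsilon_{ij}-\gamma_{t_i}\chi^\epsilon_{ij}\to0$ in probability.

The array $\chi^\epsilon$ is standard Gaussian and jointly Gaussian with $B$. Its covariance with each $B_u$ is $O(\sqrt\epsilon)$. It therefore converges in law, jointly with $Z_0$ and any finite collection of the $B_u$, to an independent standard Gaussian array $\chi$. By approximation in probability, the convergence holds jointly with any random vector measurable with respect to $(Z_0,B)$.

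Consequently, the law of $(X_{t_i},\gamma_{t_i}\chi_{ij})_{i,j}$ is the same in both models. Taking Fourier transforms in the increments shows that
$$
\mathbb E\Big[\Psi(X_{t_1},\dots,X_{t_\ell})\exp\Big(-\tfrac12\sum_i\operatorname{tr}(\Xi_i\Gamma_{t_i})\Big)\Big],\qquad\Xi_i=\sum_{j=1}^p\lambda_{ij}\lambda_{ij}^\top,
$$
is the same in both models, for all bounded Borel $\Psi\ge0$ and all $\lambda_{ij}\in\mathbb R^p$. The $\Xi_i$ range over all positive semidefinite matrices. A finite measure is determined by its Laplace transform on any nonempty open set where that transform is finite. Hence the laws of $(X_{t_i},\Gamma_{t_i})_{i\le\ell}$ agree. ∎

Fix $t$ and absorb $\tau_lt$ into $c_l$. Let $q$ be the highest order of a spatial derivative of $\sigma$ occurring in $G=(G_1,\dots,G_{n+1})$. Write $j_z\psi$ for the list of spatial derivatives of $\psi$ at $z$ of order at most $q$. For scalar $\psi$, this list has $J=\binom{n+q}{q}$ entries. We take
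$$
W>2n+2J.
$$

**Lemma 14.** *For almost every $(\xi_l,c_l)_{l\le W}$, the linear map $A=(A_0,\dots,A_W)\mapsto(j_z\sigma^\theta,j_{z'}\sigma^\theta)$ is onto for all $z\ne z'$.*

*Proof.* Let $x=(z,z',\lambda)$, with $z\ne z'$ and $\lambda\in\mathbb R^{2J}\setminus\{0\}$. Define $\Lambda_x\psi=\lambda\cdot(j_z\psi,j_{z'}\psi)$. For $\vartheta=(\xi,c)$, put
$$
F(x,\vartheta)=\Lambda_x\big[y\mapsto\varrho(\xi\cdot y+c)\big].
$$
At $\xi=0$ we have $\partial_\xi^\alpha F=\varrho^{(|\alpha|)}(c)\,\Lambda_x[y^\alpha]$. No derivative of $\varrho$ vanishes identically. By Hermite interpolation, $\Lambda_x$ does not annihilate all polynomials. Thus the analytic function $F(x,\cdot)$ is not identically zero.

At each zero of $F$, some multi-index $\alpha$ therefore satisfies $\partial^\alpha_\vartheta F=0$ and $\nabla_\vartheta\partial^\alpha_\vartheta F\ne0$. It follows that
$$
\{(x,\vartheta_1,\dots,\vartheta_W):F(x,\vartheta_l)=0\text{ for all }l\}
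$$
is covered by countably many submanifolds of codimension $W$. Since $x$ has $2n+2J<W$ coordinates, their projections onto $(\vartheta_1,\dots,\vartheta_W)$ are null.

Outside this null set, for all $z\ne z'$, the vectors $(j_z\psi,j_{z'}\psi)$ of the $W$ neurons $\psi$ span $\mathbb R^{2J}$. Apply this to each matrix entry of $\sigma^\theta$. ∎

**Lemma 15.** *For almost every $\theta$, the map $G(t,\cdot):\mathbb R^n\to\mathbb R^{n+1}$ is injective on a Borel set of full Lebesgue measure.*

*Proof.* There is a polynomial map $\Pi$ such that $(G_{d+1},\dots,G_{n+1})(t,z)=\Pi(j_z\sigma)$. We first show that its image has an interior point.

Let $p=p(n+1)$, and let $y=(y_{d+1},\dots,y_{n+1})$ be small. Define a symmetric $p\times p$ matrix by setting, for $a\le b$ and $i=\iota(a,b)$,
$$
M_{ab}(z)=\mathbf 1_{a=b}+\begin{cases}y_i+z_i,&i\le n,\\ y_{n+1},&i=n+1,\\0,&i>n+1.\end{cases}
$$
This matrix is positive definite near $z=0$. There, take $\sigma$ to have upper left block $M^{1/2}$ and zeros elsewhere. This is possible since $p\le\min(n,d_{noise})$.

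Induction on $i$ shows that $\nabla G_i=e_i$ for $i\le n$, and that $G_{\iota(a,b)}=M_{ab}$ for $\iota(a,b)\le n+1$. Hence $\Pi(j_0\sigma)$ equals $y$ plus a constant, and the image of $\Pi$ has an interior point. By Sard's theorem, the differential of $\Pi$ is onto somewhere. The set $\Sigma$ where it is not onto is thus a proper algebraic subset, so it is closed and null.

Now fix inner weights as in Lemma 14. The set of $(A,z)$ with $j_z\sigma^\theta\in\Sigma$ is null, because $A\mapsto j_z\sigma^\theta$ is linear and onto. On the open set where $z\ne z'$ and $j_z\sigma^\theta\notin\Sigma$, consider
$$
(A,z,z')\longmapsto G(t,z)-G(t,z')\in\mathbb R^{n+1}.
$$
This map is a submersion. Its first $d$ coordinates do not depend on $A$ and can be varied through $z'$. The remaining coordinates can be varied through $A$, by changing $j_z\sigma^\theta$ while holding $j_{z'}\sigma^\theta$ fixed.

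Its zero set is therefore a manifold of dimension $\dim A+n-1$, whose projection onto $(A,z)$ is null. The set
$$
\{(\theta,z):G(t,z)=G(t,z')\text{ for some }z'\ne z\}
$$
is a countable union of compact sets, and hence Borel. We have shown that its section is null for almost every choice of inner weights. Fubini's theorem finishes the proof. ∎

*Proof of Theorem 6.* Let $\Theta$ be the set of weights for which the conclusion of Lemma 15 holds at every $t\in\mathcal T$. Consider a model in the stated class. An injective Borel map between standard Borel spaces has a Borel inverse on its image. Since $Z_t$ has a density, $V_t^{n+1}$ and $Z_t$ generate the same $\sigma$-algebra up to null sets. Hence $(V_t^{n+1})_{t\in\mathcal T}$ is Markov.

Suppose that two models give equality in Lemma 8 with $k=2m(n+1)$. By Lemma 13, their processes $V^{n+1}$ have the same two-time marginals. These determine the one-time laws and, almost everywhere, the transition kernels. The two Markov processes therefore have the same finite-dimensional laws on $\mathcal T$. Projecting onto the first $d$ coordinates and using continuity gives $\mathbb P_X=\mathbb P_Y$.

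It remains to bound $k$. For $p=p(N)$ we have $p(p-1)<2N$. Hence $p\le2\sqrt N$ and $p(p+1)\le2N+4\sqrt N$, so
$$
\frac{m(N)}N\le2\Big(1+\frac2{\sqrt N}\Big)\frac{m(p)}p.
$$
The sequence $N_0=N$, $N_{i+1}=p(N_i)$ is strictly decreasing and satisfies $N_{i+1}/4\le\sqrt{N_i/4}$. It thus reaches $\{1,\dots,d\}$ within $\log_2\log_2N+O(1)$ steps. It at least halves while $N_i\ge16$, so $\prod_i(1+2/\sqrt{N_i})$ is bounded by an absolute constant. Therefore $m(N)=O(N\log N)$.

Finally, if $n<d(d+3)/2$, then $p(n+1)\le d$, and $k=2p(n+1)+2\le2d+2$. ∎

## D Proof of Proposition 7

Choose disjoint intervals $[a_i,b_i]\subset(0,T)$ for $0\le i\le k$, with midpoints $u_i$. Let $c_i$ be smooth and supported in $(a_i,b_i)$, with $c_i(u_i)=1$. Label the sign vectors $\varepsilon\in\{\pm1\}^{k+1}$ by distinct real numbers $y_\varepsilon$. Choose $\psi_i\in C_c^\infty(\mathbb R)$ with $\psi_i(y_\varepsilon)=\varepsilon_i$. Consider
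$$
dX_t=\sum_{i=0}^kc_i'(t)\psi_i(H_t)\,dt+dB_t,\qquad dH_t=0,\qquad(X_0,H_0)=(0,y_\varepsilon).
$$
Then $X_t=B_t+\sum_i\varepsilon_ic_i(t)$. Let $X^\pm$ be the output when $\varepsilon$ is independent of $B$ and uniform on $\{\prod_i\varepsilon_i=\pm1\}$.

Any $k$ times miss at least one of the intervals. Under either law, any $k$ of the signs are independent and uniform. Thus $X^+$ and $X^-$ have the same $k$-time marginals.

On the other hand, the variables $B_{u_i}-\frac12(B_{a_i}+B_{b_i})$ are centered, mutually independent, and independent of $\varepsilon$. Hence
$$
\mathbb E\prod_{i=0}^k\Big(X^\pm_{u_i}-\tfrac12\big(X^\pm_{a_i}+X^\pm_{b_i}\big)\Big)=\mathbb E\prod_{i=0}^k\varepsilon_i=\pm1,
$$
so the two laws differ. ∎
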